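# The $L^1$ Smoothing Effect for $u_t-\Delta\beta(u)=f$ with Arbitrary Monotone $\beta$ and $L^p$ Data ($p>1$) in a Bounded Domain

Claude

*Autonomous unpublished manuscript*

The equation $u_t-\Delta\beta(u)=0$ defines a gradient flow in $H^{-1}$ and a semigroup of contractions in $L^1$. From the first structure Brezis [6] deduced that $u_t=O(1/t)$ in $H^{-1}$. He asked which accretive operators in Banach spaces have a comparable smoothing effect. In $L^1$, the known estimates of this kind for rough data require $\beta$ to be nondegenerate, to be homogeneous, or to satisfy a differential inequality.

We show that monotonicity is enough. For the Dirichlet problem in a smooth bounded domain, for every maximal monotone graph $\beta$ with $0\in\beta(0)$, and for admissible initial data in $L^p$, $p>1$, or in $L(\log L)^4$, the derivative $u_t(t)$ is a bounded measure of mass $O(1/t)$. The bound does not depend on $\beta$, and a forcing term is allowed. If $\beta'>0$ a.e., the unforced problem with $L^2$ data therefore has a strong solution in $L^1$. Data which are merely integrable are not covered.

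## I. The smoothing effect in $L^1$.

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain whose boundary $\Gamma$ is smooth. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $|E|$ for Lebesgue measure. The letter $C$ denotes constants which depend **only on $N$**.

Let $\beta$ be a maximal monotone graph in $\mathbb R\times\mathbb R$ with $0\in\beta(0)$. The operator
$$Au=\{-\Delta w;\ w\in W^{1,1}_0(\Omega),\ \Delta w\in L^1(\Omega),\ w\in\beta(u)\text{ a.e.}\}$$
is $m$-accretive in $L^1(\Omega)$ (Brezis–Strauss [7]). Its domain is dense when $D(\beta)=\mathbb R$. For $u_0\in\overline{D(A)}$ and $f\in L^1(0,T;L^1(\Omega))$, the problem
$$u_t-\Delta\beta(u)\ni f\ \text{ on }\Omega\times(0,T),\qquad \beta(u)\ni0\ \text{ on }\Gamma\times(0,T),\qquad u(0)=u_0 \tag{1}$$
has a unique mild solution $u\in C([0,T];L^1(\Omega))$; see [3, Chapter 4].

We measure the data with the rearrangement invariant norm
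$$[v]=\sup_{E\subset\Omega,\ |E|>0}\Big(1+\log\frac{|\Omega|}{|E|}\Big)^4\int_E|v|\,dx .$$
It is finite on $L(\log L)^4$. For $1<p\le\infty$ and $1/p+1/p'=1$, Hölder's inequality gives
$$\|v\|_1\le[v]\le C\,(p')^4\,|\Omega|^{1/p'}\|v\|_p. \tag{2}$$

**Theorem 1.** *Let $u_0\in\overline{D(A)}$ and $f\in W^{1,1}(0,T;L^1(\Omega))$, and assume*
$$K=[u_0]+\int_0^T[f(t)]\,dt+\int_0^Tt\,\|f_t(t)\|_1\,dt<\infty .$$
*Then the mild solution of (1) satisfies*
$$\|u(t)-u(s)\|_1\le CK\log\frac ts,\qquad 0<s\le t\le T. \tag{3}$$
*For every $t\in(0,T]$ there is $w(t)\in W_0^{1,1}(\Omega)$ such that $w(t)\in\beta(u(t))$ a.e., $\Delta w(t)$ is a bounded measure, and*
$$\int_\Omega|\Delta w(t)+f(t)|\le\frac{CK}t. \tag{4}$$

**Corollary 2.** *Assume that the pointwise derivative $\beta'$ is positive a.e. on $D(\beta)$. Let $f=0$ and $u_0\in L^2(\Omega)\cap\overline{D(A)}$. Then $u\in W^{1,\infty}(\tau,T;L^1(\Omega))$ for every $\tau>0$, and for a.e. $t$*
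$$u(t)\in D(A),\qquad \frac{du}{dt}+Au\ni0,\qquad t\,\Big\|\frac{du}{dt}\Big\|_1\le C[u_0].$$

**Remark.** Measures cannot be avoided in Theorem 1. In the Stefan problem, $u_t$ has a singular part on the moving interface.

**Comments.** The estimate in $H^{-1}$ is Corollary 31 of [6]. The question about Banach spaces is raised there after Corollary 28.

Evans [13] proved differentiability in $L^1$ when $\beta^{-1}$ is Lipschitz. For $\beta(r)=|r|^{m-1}r$, $m\ne1$, Bénilan and Crandall [4] obtained $t\|u_t\|_1\le2\|u_0\|_1/|m-1|$ by scaling; see Aronson–Bénilan [2] for pointwise bounds. Hauer and Mazón [16], [17] extended the scaling method to order zero and to perturbations of homogeneous operators. Crandall and Pierre [11], [12] replaced homogeneity by differential inequalities on $\beta$. For regular $\beta$ in $\mathbb R^N$, data of bounded variation can be treated by comparing $\beta$ with $(1+\varepsilon)\beta$ through the estimate of [9]. Sobolev regularity for powers with a forcing term is studied in [14], and $L^q$–$L^r$ smoothing in [10].

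Bénilan and Gariepy [5] showed, for $C^1$ nonlinearities with $\beta'>0$ a.e., that the time derivative of a bounded solution is a function once it is known to be a measure. Corollary 2 follows from Theorem 1 by their idea. To our knowledge, it was not known that $u_t$ is a measure even for bounded data and a general smooth, strictly increasing $\beta$.

The proof of Theorem 1 uses no scaling. The distance $\|u(t+h)-u(t)\|_1$ is dissipated on the set where $\beta(u(t+h))=\beta(u(t))$, and on average this dissipation is small when $h$ is small. We show in Section III that small dissipation forces $t\mapsto u(x,t)$ to be nearly monotone on intervals of length $h$. The triangle inequality in $L^1$ is then nearly an equality along the trajectory. In Section IV we sum its defects over all scales.

## II. Nonnegative functions with integrable Laplacian.

For $g\ge0$, the integral $\int|\nabla g|^2/g$ is not controlled by $\|\Delta g\|_1$. The first lemma recovers such a bound after removing an exponentially small set. It combines a pointwise inequality in the spirit of Glaeser [15] and Maz'ya–Shaposhnikova [19] with Lipschitz truncation as in [1].

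**Lemma 1.** *Let $g\in C^2(\overline\Omega)$, $g\ge0$, $g=0$ on $\Gamma$, and let $L\ge1$. There is a set $E\subset\Omega$ with $|E|\le e^{-L}|\Omega|$ and the following property. For every $\delta>0$ there is a Lipschitz function $\chi:\overline\Omega\to[0,1]$, supported in $\{g\ge\delta/2\}$ and equal to $1$ on $\{g\ge\delta\}\setminus E$, such that*
$$\int_{\{g>0\}}\Big(g|\nabla\chi|^2+\chi^2\frac{|\nabla g|^2}g\Big)dx\le CL\,\|\Delta g\|_1. \tag{5}$$

**Proof of Lemma 1.** We may assume $R=\|\Delta g\|_1>0$. Extend $g$ by zero. Its Laplacian acquires a nonnegative measure on $\Gamma$ of mass $-\int_\Omega\Delta g$, so its total variation on $\mathbb R^N$ is at most $2R$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of this total variation. Then
$$|\{\mathcal M>\lambda\}|\le C_0R/\lambda,\qquad C_0=C_0(N).$$

We first prove
$$\big|\sqrt{g(x)}-\sqrt{g(y)}\big|\le C|x-y|\,\big(\mathcal M(x)+\mathcal M(y)\big)^{1/2}. \tag{6}$$
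Let $\rho$ be a radial mollifier which is positive exactly on the open unit ball. Put $\rho_r=r^{-N}\rho(\cdot/r)$ and $g_r=g*\rho_r$. We can write $x\rho(x)=-\nabla\psi(x)$, with $\psi$ smooth and supported in the closed unit ball. Then $\partial_rg_r=r\,\psi_r*\Delta g$, and hence
$$|g_r(x)-g(x)|\le Cr^2\mathcal M(x),\qquad |\partial_r\nabla g_r(z)|\le C\mathcal M(x)\quad\text{if }|z-x|\le r.$$
Since $g\ge0$, we also have
$$|\nabla g_r(z)|\le \frac Cr\,g_{3r}(x)\le C\Big(\frac{g(x)}r+r\mathcal M(x)\Big)\quad\text{if }|z-x|\le r .$$
Set $d=|x-y|$ and $\lambda=\mathcal M(x)+\mathcal M(y)$, which we may suppose finite. For any $r\ge d$, these inequalities bound $|\nabla g_d|$ on the segment $[x,y]$ by $C(g(x)/r+r\lambda)$. Thus
$$g(y)\le g(x)+Cd\,\big(g(x)/r+r\lambda\big).$$
The choice $r=d+(g(x)/\lambda)^{1/2}$ gives $\sqrt{g(y)}\le\sqrt{g(x)}+Cd\sqrt\lambda$. This proves (6), by symmetry.

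Now let $\Lambda=C_0Re^L/|\Omega|$ and $E=\Omega\cap\{\mathcal M>\Lambda\}$. By (6), the restriction of $\sqrt g$ to $\Omega\setminus E$ has an extension $q_0$ with Lipschitz constant $C\sqrt\Lambda$. Applying (6) at the density points of the sets $\Omega\cap\{\mathcal M\le2^{-i}\Lambda\}$, $i\ge0$, we get $|\nabla q_0|^2\le C\min(\mathcal M,\Lambda)$ a.e. on $\Omega$. So $q=\max(q_0,\sqrt\delta)$ satisfies
$$\int_\Omega|\nabla q|^2dx\le C\int_0^\Lambda\min\Big(|\Omega|,\frac{C_0R}\lambda\Big)d\lambda\le CLR. \tag{7}$$

Put $s=g/q^2$ and $U=\{1/2<s<2\}$. Multiply $-\Delta g$ by $\min\{(s-1/2)^+,3/2\}$, which vanishes near $\Gamma$, and integrate by parts. We obtain
$$\int_U\frac{|\nabla g|^2}{q^2}dx\le\frac32R+4\int_U\frac{|\nabla g|}q\,|\nabla q|\,dx.$$
By (7), the left side is at most $CLR$.

Finally take $\chi=(1-2|s-1|)^+$. It has the required support, and equals $1$ on $\{g\ge\delta\}\setminus E$ because $s=1$ there. The integrand in (5) vanishes a.e. outside $U$, and on $U$ it is at most $C(|\nabla g|^2/q^2+|\nabla q|^2)$. ∎

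In the next lemma, $g_0,g_1,g_2$ should be thought of as the moments of a measure of small variance which depends on $x$.

**Lemma 2.** *Let $g_0,g_1,g_2\in C^2(\overline\Omega)$, with $g_0\ge0$ and $g_0=0$ on $\Gamma$. On $G=\{g_0>0\}$ set*
$$c=g_1/g_0,\qquad P=\Delta g_1-c\,\Delta g_0,\qquad Q=\Delta g_2-2c\,\Delta g_1+c^2\Delta g_0 .$$
*Let $Y\in L^1(\Omega)$ be nonnegative and vanish outside $G$. Assume that, for some $0<\kappa\le1$ and $S\ge0$,*
$$|g_2-c^2g_0|\le\kappa g_0\ \text{ on }G,\qquad\|\Delta g_0\|_1\le S,\qquad\int_G\big(|P+Y|+|Q|\big)dx\le\kappa S.$$
*Then for every $L\ge1$ there is a set $E$ with $|E|\le e^{-L}|\Omega|$ and*
$$\int_{\Omega\setminus E}Y\,dx\le C(\kappa L)^{1/2}S.$$

**Proof of Lemma 2.** Let $W=g_2-c^2g_0$. Since $g_1=cg_0$, differentiation gives, on $G$,
$$\Delta W=Q-2g_0|\nabla c|^2,\qquad P=g_0\Delta c+2\nabla g_0\cdot\nabla c. \tag{8}$$

*Estimate I.* Fix a smooth $\xi:\mathbb R\to[0,1]$ with $\xi=0$ on $(-\infty,1]$ and $\xi=1$ on $[2,\infty)$. The function $\xi_\delta=\xi(g_0/\delta)$ has compact support in $G$. Moreover
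$$\int_{\{g_0<2\delta\}}|\nabla g_0|^2dx=-\int_\Omega\min(g_0,2\delta)\,\Delta g_0\,dx\le2\delta S.$$
Therefore
$$\Big|\int_G\xi_\delta\Delta W\,dx\Big|=\Big|\int_GW\Delta\xi_\delta\,dx\Big|\le C\kappa\delta\int_{\{g_0<2\delta\}}\Big(\frac{|\Delta g_0|}\delta+\frac{|\nabla g_0|^2}{\delta^2}\Big)dx\le C\kappa S.$$
Multiply the first identity in (8) by $\xi_\delta$ and let $\delta\to0$. Fatou's lemma gives
$$\int_Gg_0|\nabla c|^2dx\le C\kappa S. \tag{9}$$

*Estimate II.* Take $E$ and $\chi$ from Lemma 1 applied to $g_0$. By the second identity in (8), the Cauchy–Schwarz inequality, (5) and (9),
$$\Big|\int_G\chi P\,dx\Big|=\Big|\int_G\nabla c\cdot(\chi\nabla g_0-g_0\nabla\chi)\,dx\Big|\le C(\kappa S)^{1/2}(LS)^{1/2}.$$
Hence the integral of $Y$ over $\{g_0\ge\delta\}\setminus E$ is at most $\kappa S+C(\kappa L)^{1/2}S$. The set $E$ does not depend on $\delta$, and we let $\delta\to0$. ∎

## III. Oscillations in time of smooth solutions.

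In this section $\gamma\in C^\infty(\mathbb R)$, $\gamma'>0$, $\gamma(0)=0$, and $w,f\in C^\infty(\overline\Omega\times[0,T])$ satisfy
$$u=\gamma(w),\qquad u_t=\Delta w+f,\qquad w=0\ \text{ on }\Gamma\times[0,T]. \tag{10}$$
We usually omit the variable $x$. With $\operatorname{sign}0=0$, define the dissipation
$$D(t,s)=-\int_\Omega\operatorname{sign}\big(w(t)-w(s)\big)\,\Delta\big(w(t)-w(s)\big)\,dx.$$
Let $\omega_\varepsilon\ge0$ be a smooth even approximation of the Dirac mass, and let $Z=w(t)-w(s)$. Then
$$\int_\Omega\omega_\varepsilon(Z)|\nabla Z|^2dx=-\int_\Omega\Big(\int_0^Z\omega_\varepsilon\Big)\Delta Z\,dx\longrightarrow\frac12D(t,s), \tag{11}$$
boundedly in $(t,s)$. In particular $D\ge0$.

Differences of values of $u$ and of $w$ have the same sign. So for fixed $s,s'$ and a.e. $a$,
$$\frac d{da}\|u(a+s)-u(a+s')\|_1+D(a+s,a+s')\le\|f(a+s)-f(a+s')\|_1. \tag{12}$$
Integrating, dividing by $s-s'$ and passing to the limit, we get
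$$\|u_t(t_2)\|_1\le\|u_t(t_1)\|_1+\int_{t_1}^{t_2}\|f_t\|_1\,dt,\qquad t_1\le t_2. \tag{13}$$

Fix an interval $I=[a,b]\subset[0,T]$ of length $h>0$, and let $\mu=\delta_a+\delta_b+h^{-1}dt|_I$. Set
$$\mathcal D_I=\iint D(t,s)\,d\mu(t)\,d\mu(s)+\int\|f(t)-f(a)\|_1\,d\mu(t),$$
$$X_I(x)=\frac1{h^2}\int_I\Big(u(x,t)-\max\{u(x,a),u(x,b)\}\Big)^+dt .$$
The function $X_I$ vanishes at every point where $u(x,\cdot)$ is monotone on $I$.

**Theorem 3.** *Assume (10), and let $\|u_t(t)\|_1\le M$ on $I$. For every integer $n\ge2$ and every $L\ge1$,*
$$\int_\Omega X_I\,dx\le C\Big(\frac Ln\Big)^{1/2}\big(M+n^3\mathcal D_I\big)+\sup_{|E|\le ne^{-L}|\Omega|}\int_EX_I\,dx. \tag{14}$$

The proof works with the sets of times $\{t\in I;\ w(x,t)>k\}$. The use of the level $k$ as an additional variable comes from kinetic formulations; see [8]. We sort these sets according to their measure. For fixed $x$ they are nested, so sets of nearly equal measure have nearly equal first moment. This provides the small variance required in Lemma 2.

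Let $\sigma=\sigma_\varepsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[\varepsilon,\infty)$. Put
$$z(t)=\sigma(w(x,t)-k),\qquad \pi(t)=\sigma'(w(x,t)-k).$$
Define $y=y(x,k)\in[0,1]^4$ by
$$y_1=z(a),\quad y_2=z(b),\quad y_3=\theta=\frac1h\int_Iz\,dt,\quad y_4=m=\frac1{h^2}\int_I(t-a)\,z\,dt .$$
Thus $y_i=\int z\,d\mu_i$, with measures $0\le\mu_i\le\mu$. Since $z$ is monotone in $k$,
$$|m(x,k)-m(x,k')|\le|\theta(x,k)-\theta(x,k')|. \tag{15}$$

**Lemma 3.** *Let $F$ be a smooth function on $[0,1]^4$ such that $F(y(x,k))=0$ for large $|k|$. Denote its partial derivatives by $F_i$, $F_{ij}$. Then $g(x)=\int_{\mathbb R}F(y(x,k))\,dk$ satisfies*
$$\begin{aligned}\Delta g={}&\sum_i\int F_i(y)\int\pi(t)\,\Delta w(t)\,d\mu_i(t)\,dk\\&-\frac12\sum_{i,j}\int F_{ij}(y)\iint\pi(t)\pi(s)\,|\nabla w(t)-\nabla w(s)|^2\,d\mu_i(t)\,d\mu_j(s)\,dk.\end{aligned} \tag{16}$$

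**Proof of Lemma 3.** We have
$$\nabla y_i=\int\pi\nabla w\,d\mu_i,\qquad \partial_ky_i=-\int\pi\,d\mu_i,\qquad \Delta y_i=\int\big(\pi\Delta w-\partial_k\pi\,|\nabla w|^2\big)d\mu_i .$$
Insert these in $\Delta[F(y)]=\sum F_i\Delta y_i+\sum F_{ij}\nabla y_i\cdot\nabla y_j$, and integrate the term containing $\partial_k\pi$ by parts in $k$. The coefficient of $F_{ij}$ becomes
$$\iint\pi(t)\pi(s)\big(\nabla w(t)\cdot\nabla w(s)-|\nabla w(t)|^2\big)\,d\mu_i(t)\,d\mu_j(s).$$
Symmetrizing in $(i,t)$ and $(j,s)$ gives (16). ∎

**Proof of Theorem 3.** Below, $O(\varepsilon)$ and $o(1)$ refer to $\varepsilon\to0$ with $\gamma,w,f,I,n$ fixed. The terms $O(\varepsilon)$ are uniform in $x$.

*Step 1. The three moments.* Fix $\eta\in C_c^\infty(-1,1)$ with $\eta\ge0$ and $\sum_{l\in\mathbb Z}\eta(\cdot-l)=1$, and put $\eta_l(r)=\eta(nr-l)$. Then $\eta_0(0)=1$, $\eta_0=0$ on $[1/n,1]$, and $\sum_{l=2}^n\eta_l=1$ on $[2/n,1]$.

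Set $\zeta=\eta_0(y_1)\eta_0(y_2)$. This factor selects the levels lying above both $w(a)$ and $w(b)$. For a given $l\in\{2,\dots,n\}$ define
$$g_j=\int\zeta\,\eta_l(\theta)\,m^j\,dk\quad(j=0,1,2),\qquad Y_l=\frac1h\int\zeta\,\eta_l(\theta)\,\theta\,\gamma'(k)\,dk .$$
The integrands vanish for large $|k|$, and the $g_j$ are smooth. On $\Gamma$ we have $y_1=\theta$. Since $\eta_0\eta_l=0$, it follows that $g_0=0$ on $\Gamma$. Also $Y_l\ge0$, and $Y_l=0$ wherever $g_0=0$.

*Step 2. Their Laplacians.* Apply Lemma 3 to $F=\eta_0(y_1)\eta_0(y_2)\eta_l(y_3)y_4^j$. The first and second derivatives of $F$ are bounded by $Cn^2$, and they vanish unless $|n\theta-l|<1$. In the first line of (16) write
$$\Delta w(t)=\gamma'(w(t))\,w_t(t)-f(a)-\big(f(t)-f(a)\big).$$

The contribution of $-f(a)$ is $f(a)\int\partial_k[F(y)]\,dk=0$.

In the contribution of the first term, we may replace $\gamma'(w(t))$ by $\gamma'(k)$ with an error $O(\varepsilon)$. Since $\pi w_t=z_t$, what remains is $\int\gamma'(k)\sum_iF_i\,\dot y_i\,dk$, where $\dot y_i=\int z_t\,d\mu_i$. Explicitly,
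$$\dot y_1=z_t(a),\qquad\dot y_2=z_t(b),\qquad\dot y_3=\frac{y_2-y_1}h,\qquad\dot y_4=\frac{y_2-\theta}h .$$
The products $\zeta y_1$ and $\zeta y_2$ vanish unless $k$ is within $\varepsilon$ of $w(a)$ or $w(b)$. So the terms $y_1,y_2$ in $\dot y_3,\dot y_4$ contribute $O(\varepsilon)$.

Put
$$\dot\zeta=\eta_0'(y_1)\eta_0(y_2)\,z_t(a)+\eta_0(y_1)\eta_0'(y_2)\,z_t(b).$$
We have shown that
$$\Delta g_j=\int\gamma'(k)\,\eta_l(\theta)\Big(\dot\zeta\,m^j-\frac jh\,\zeta\,\theta\,m^{j-1}\Big)dk+r_j,\qquad|r_j|\le e_l. \tag{17}$$
Here the second term in parentheses is absent for $j=0$, and
$$e_l=Cn^2\int_{\{|n\theta-l|<1\}}\Big(\int\pi(t)|f(t)-f(a)|\,d\mu+\iint\pi(t)\pi(s)|\nabla w(t)-\nabla w(s)|^2d\mu\,d\mu\Big)dk+O(\varepsilon).$$

For each $(x,k)$, at most two integers $l$ satisfy $|n\theta-l|<1$. Moreover $\int\pi(t)\,dk=1$, and $\int\pi(t)\pi(s)\,dk=\omega_\varepsilon(w(t)-w(s))$ with $\omega_\varepsilon$ as in (11). Therefore
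$$\sum_l\int_\Omega e_l\,dx\le Cn^2\mathcal D_I+o(1). \tag{18}$$

Let $p_l=\int\gamma'(k)\,\eta_l(\theta)\,|\dot\zeta|\,dk$. For each $t$ we have $\int|\eta_0'(z(t))|\,\pi(t)\,dk=\int_0^1|\eta_0'|\le C$. Hence
$$\sum_lp_l\le C\big(|u_t(a)|+|u_t(b)|\big)+O(\varepsilon). \tag{19}$$

*Step 3. Application of Lemma 2.* Let $\kappa=2/n$. Where $g_0>0$, the number $c=g_1/g_0\in[0,1]$ is an average of $m$ over levels with $\eta_l(\theta)>0$. By (15), $|m-c|\le\kappa$ at every such level. Consequently
$$0\le g_2-c^2g_0=\int\zeta\,\eta_l(\theta)\,(m-c)^2dk\le\kappa^2g_0.$$
With the notation of Lemma 2, (17) gives
$$P+Y_l=\int\gamma'\eta_l\,\dot\zeta\,(m-c)\,dk+r_1-cr_0,$$
$$Q=\int\gamma'\eta_l\Big(\dot\zeta\,(m-c)^2-\frac2h\,\zeta\,\theta\,(m-c)\Big)dk+r_2-2cr_1+c^2r_0 .$$
So $|P+Y_l|+|Q|\le2\kappa p_l+2\kappa Y_l+6e_l$ on $\{g_0>0\}$. Also $|\Delta g_0|\le p_l+e_l$ on $\Omega$.

Lemma 2 therefore applies with $S=S_l=3\int_\Omega(p_l+Y_l+ne_l)\,dx$. It gives a set $E_l$ with
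$$|E_l|\le e^{-L}|\Omega|,\qquad\int_{\Omega\setminus E_l}Y_l\,dx\le C(L/n)^{1/2}S_l. \tag{20}$$

*Step 4. Summation.* Let $\theta_0(x,k)=h^{-1}|\{t\in I;\ w(x,t)>k\}|$ and $k_0=\max\{w(a),w(b)\}$. By dominated convergence, $\sum_lY_l$ tends in $L^1(\Omega)$, as $\varepsilon\to0$, to
$$Y=\frac1h\int_{k_0}^\infty\theta_0\sum_{l=2}^n\eta_l(\theta_0)\,\gamma'(k)\,dk .$$
By Fubini's theorem, $X_I=h^{-1}\int_{k_0}^\infty\theta_0\,\gamma'(k)\,dk$. The two integrands differ only where $0<\theta_0<2/n$, so
$$0\le X_I-Y\le\frac2{nh}\Big(\max_Iu-u(a)\Big)\le\frac2{nh}\int_I|u_t|\,dt .$$
Thus $\|X_I-Y\|_1\le2M/n$. We also have $\|Y\|_1\le\|X_I\|_1\le M$. Together with (18) and (19), this gives
$$\sum_lS_l\le C(M+n^3\mathcal D_I)+o(1).$$

The set $E=\bigcup_lE_l$ has measure at most $ne^{-L}|\Omega|$. By (20),
$$\int_{\Omega\setminus E}X_I\,dx\le C(L/n)^{1/2}\big(M+n^3\mathcal D_I\big)+o(1).$$
We bound the integral over $E$ by the supremum in (14), which does not depend on $\varepsilon$, and let $\varepsilon\to0$. ∎

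## IV. The estimate of the time derivative.

**Theorem 4.** *Under the assumptions (10), and with $K$ defined as in Theorem 1,*
$$t\,\|u_t(t)\|_1\le CK,\qquad0<t\le T.$$

**Proof of Theorem 4.**

*Estimate I.* We show that
$$[u(t)]\le K,\qquad0\le t\le T. \tag{21}$$
For $0<s\le|\Omega|$ let
$$N_s(v)=\sup_{|E|=s}\int_E|v|\,dx=\min_{c\ge0}\Big\{cs+\int_\Omega(|v|-c)^+dx\Big\}.$$
The minimum is attained at the value at $s$ of the decreasing rearrangement of $|v|$. Let $c_0$ and $c_1(t)$ be these values for $u_0$ and $f(t)$, and set $c(t)=c_0+\int_0^tc_1$.

For $k\ge0$ we have $\int_{\{w>k\}}\Delta w\le0\le\int_{\{w<-k\}}\Delta w$. Hence
$$\frac d{dt}\int_\Omega(|u|-c(t))^+dx\le\int_\Omega(|f|-c_1(t))^+dx\quad\text{a.e.}$$
So $N_s(u(t))\le N_s(u_0)+\int_0^tN_s(f)$, which implies (21).

*Estimate II.* Fix $0<\tau\le T/3$ and set
$$V=\int_\tau^{3\tau}\|f_t\|_1dt,\qquad M=\|u_t(\tau)\|_1+V .$$
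Then $\tau V\le K$, and $\|u_t\|_1\le M$ on $[\tau,3\tau]$ by (13). We write $\langle\cdot\rangle$ for the mean over $a\in[\tau,2\tau]$.

Let $h=\alpha\tau$, where $0<\alpha\le\alpha_0$ and $\alpha_0<1$ will depend only on $N$. For $s,s'\in[0,h]$ we have
$$\int_\tau^{2\tau}\|f(a+s)-f(a+s')\|_1\,da\le hV.$$
By (12) it follows that $\int_\tau^{2\tau}D(a+s,a+s')\,da\le hM+hV$. Therefore
$$\langle\mathcal D_{[a,a+h]}\rangle\le C\alpha M .$$

Apply Theorem 3 with $n=\lceil\alpha^{-1/3}\rceil$ and $L=\alpha^{-2/7}$. Then $n^3\alpha\le8$ and $(L/n)^{1/2}\le\alpha^{1/42}$. If $\alpha_0$ is small, we also have $ne^{-L}\le e^{-L/2}$. Since $X_I\le h^{-2}\int_I(|u(t)|+|u(a)|)\,dt$, (21) bounds the supremum in (14) by $CKL^{-4}/h=C\alpha^{1/7}K/\tau$. We obtain
$$\Big\langle\int_\Omega X_{[a,a+h]}\,dx\Big\rangle\le C\big(\alpha^{1/42}M+\alpha^{1/7}K/\tau\big). \tag{22}$$
The same estimate holds for $-u$, which solves a problem of the form (10).

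*Estimate III.* For real numbers $r,r_0,r_1$,
$$|r-r_0|+|r_1-r|-|r_1-r_0|=2\big(r-\max(r_0,r_1)\big)^++2\big(\min(r_0,r_1)-r\big)^+. \tag{23}$$
Let $\lambda(h)=\langle\|u(a+h)-u(a)\|_1\rangle$. For $0\le s\le h$, a shift of the variable $a$ gives
$$\langle\|u(a+h)-u(a+s)\|_1\rangle\ge\lambda(h-s)-h^2M/\tau .$$
In (23) take $r_0=u(a)$, $r=u(a+s)$ and $r_1=u(a+h)$. Integrate in $x$ and in $s\in[0,h]$, and average in $a$. By (22) for $u$ and for $-u$,
$$2\int_0^h\lambda(s)\,ds-h\lambda(h)\le Ch^2\big(\alpha^{1/42}M+\alpha^{1/7}K/\tau\big).$$
The left side equals $-\frac12h^3\Psi'(h)$, where $\Psi(h)=2h^{-2}\int_0^h\lambda(s)\,ds$. Dividing by $h^3$ and integrating over $0<h<\alpha_0\tau$, we get
$$\Psi(0+)\le\Psi(\alpha_0\tau)+C_1\alpha_0^{1/42}M+CK/\tau,\qquad C_1=C_1(N).$$

By (13), $\Psi(0+)=\langle\|u_t(a)\|_1\rangle\ge\|u_t(3\tau)\|_1-V$. By (21), $\lambda\le2K$, so $\Psi(\alpha_0\tau)\le4K/(\alpha_0\tau)$. Now fix $\alpha_0$ so small that also $C_1\alpha_0^{1/42}\le1/6$. Then
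$$3\tau\,\|u_t(3\tau)\|_1\le\tfrac12\,\tau\,\|u_t(\tau)\|_1+CK,\qquad0<\tau\le T/3 .$$
The number $\Theta=\sup_{0<t\le T}t\|u_t(t)\|_1$ is finite because $u$ is smooth. It satisfies $\Theta\le\Theta/2+CK$, and the theorem follows. ∎

**Proof of Theorem 1.** Let $\gamma=\beta^{-1}$. Take its Yosida approximation with parameter $1/\nu$, mollify it at scale $\nu^{-2}$, subtract the value at $0$, and add $k/\nu$. This gives smooth functions $\gamma_\nu(k)$ with $\gamma_\nu(0)=0$ and $1/\nu\le\gamma_\nu'\le\nu+1$.

Each point of the graph $\gamma$ is a limit of points of the graphs $\gamma_\nu$. By maximality, every cluster point of a sequence of points of the graphs $\gamma_\nu$ lies on $\gamma$. Let $A_\nu$ be the operator associated with $\beta_\nu=\gamma_\nu^{-1}$.

We recall why the resolvents of $A_\nu$ converge to those of $A$. Let $g\in L^\infty(\Omega)$, $\lambda>0$, and
$$v_\nu-\lambda\Delta w_\nu=g,\qquad v_\nu=\gamma_\nu(w_\nu),\qquad w_\nu\in H^1_0(\Omega).$$
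Then $\|v_\nu\|_\infty\le\|g\|_\infty$, and $w_\nu$ is bounded in $H^2(\Omega)$. For $0\le\varphi\in C_c^\infty(\Omega)$ and small $y\in\mathbb R^N$, Kato's inequality gives
$$\int\varphi\,|v_\nu(\cdot+y)-v_\nu|\le\int\varphi\,|g(\cdot+y)-g|+\lambda\int|\Delta\varphi|\,|w_\nu(\cdot+y)-w_\nu| .$$
So $(v_\nu,w_\nu)$ is relatively compact in $L^1\times L^1$. Any limit $(v,w)$ satisfies $w\in H_0^1$, $v-\lambda\Delta w=g$ and $w\in\beta(v)$ a.e. Hence $v_\nu\to(I+\lambda A)^{-1}g$. Since resolvents are contractions, the convergence extends to all $g\in L^1(\Omega)$.

Next we approximate the data. Restrict $u_0$ and $f$ to compact subsets exhausting $\Omega$, and mollify in $x$, keeping the supports inside $\Omega$. These operations increase neither $[\cdot]$ nor $\|\cdot\|_1$. After a further smoothing in $t$ we obtain smooth data $u_{0\nu},f_\nu$, compactly supported in $x$, with
$$u_{0\nu}\to u_0\ \text{ in }L^1,\qquad f_\nu\to f\ \text{ in }W^{1,1}(0,T;L^1),\qquad\limsup K_\nu\le K .$$

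The approximate problems are uniformly parabolic, and the compatibility conditions of all orders hold. Their solutions $u_\nu=\gamma_\nu(w_\nu)$ are therefore smooth on $\overline\Omega\times[0,T]$ (see [18]).

For $m$-accretive operators, convergence of the resolvents, of the initial data and of the forcing terms in $L^1(0,T;L^1)$ implies uniform convergence of the mild solutions [3, Chapter 4]. Thus $u_\nu\to u$ in $C([0,T];L^1(\Omega))$, and (3) follows from Theorem 4.

Finally fix $t>0$. Theorem 4 gives $\|\Delta w_\nu(t)+f_\nu(t)\|_1\le CK_\nu/t$. Hence $w_\nu(t)$ is bounded in $W_0^{1,q}(\Omega)$ for some $q>1$ (see [7]). Along a subsequence, $w_\nu(t)\to w(t)$ weakly in this space and a.e., and $u_\nu(t)\to u(t)$ a.e. So $w(t)\in\beta(u(t))$ a.e., and (4) follows from the lower semicontinuity of the total variation. ∎

## V. Strong solutions.

**Proof of Corollary 2.** We use the approximations above with $f_\nu=0$; they are defined for all $t\ge0$. The data $u_{0\nu}$ are bounded in $L^2$, hence in $H^{-1}$. Theorems 17 and 23 of [6] give
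$$\|\partial_tu_\nu(t)\|_{H^{-1}}\le\|u_{0\nu}\|_{H^{-1}}/t.$$
Differentiating $\frac12\|u_\nu(t+h)-u_\nu(t)\|_{H^{-1}}^2$, we deduce
$$\int_\tau^T\!\!\int_\Omega\big(u_\nu(t+h)-u_\nu(t)\big)\big(w_\nu(t+h)-w_\nu(t)\big)\,dx\,dt\le\frac{h^2}{2\tau^2}\,\|u_{0\nu}\|_{H^{-1}}^2. \tag{24}$$

Let $B$ be the Lipschitz function with $B(0)=0$, $B'=\min(\beta',1)$ a.e. on $D(\beta)$, and $B'=1$ elsewhere. Since $B'>0$ a.e., $B$ is strictly increasing and its inverse is locally absolutely continuous.

Suppose that $r_\nu\to r$ and $s_\nu\to s$, with $r<s$ in $\overline{D(\beta)}$. The convergence of the graphs gives
$$\liminf\big(\beta_\nu(s_\nu)-\beta_\nu(r_\nu)\big)\ge B(s)-B(r).$$
We also have $s-r\ge B(s)-B(r)$. By Fatou's lemma, (24) then implies
$$\int_\tau^T\!\!\int_\Omega|B(u(t+h))-B(u(t))|^2dx\,dt=O(h^2).$$
Thus $B(u(x,\cdot))\in H^1(\tau,T)$ for a.e. $x$.

By (3), $u_t$ is a bounded measure on $\Omega\times(\tau,T)$. So $u(x,\cdot)$ has bounded essential variation for a.e. $x$, and this variation is integrable in $x$.

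For a.e. $x$, the function $u(x,\cdot)=B^{-1}(B(u(x,\cdot)))$ therefore has a continuous representative of bounded variation. As a composition of absolutely continuous functions, it maps null sets to null sets. By the Banach–Zaretsky theorem it is absolutely continuous.

It follows that $u_t\in L^1(\Omega\times(\tau,T))$, that is, $u\in W^{1,1}(\tau,T;L^1(\Omega))$. The bound $t\|du/dt\|_1\le C[u_0]$ now comes from (3). A mild solution for an $m$-accretive operator which belongs to $W^{1,1}$ satisfies the equation at a.e. time [3, Chapter 4]. ∎

**Problem.** We do not claim that the exponent $4$ in the definition of $[\cdot]$ is optimal. What is the smallest admissible exponent? In particular, for which $N$, if any, does (3) hold with $f=0$ and $K=\|u_0\|_1$, uniformly in $\beta$? In the proof above, integrability beyond $L^1$ is used only to control the exceptional set of Lemma 1.

## REFERENCES

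1. E. Acerbi – N. Fusco, Semicontinuity problems in the calculus of variations. Arch. Rational Mech. Anal. 86 (1984) p. 125–145.

2. D. G. Aronson – Ph. Bénilan, Régularité des solutions de l'équation des milieux poreux dans $\mathbb R^N$. C. R. Acad. Sci. Paris 288 (1979) p. 103–105.

3. V. Barbu, Nonlinear Differential Equations of Monotone Types in Banach Spaces. Springer, New York, 2010.

4. Ph. Bénilan – M. G. Crandall, Regularizing effects of homogeneous evolution equations. Contributions to Analysis and Geometry, Johns Hopkins Univ. Press (1981) p. 23–39.

5. Ph. Bénilan – R. Gariepy, Strong solutions in $L^1$ of degenerate parabolic equations. J. Differential Equations 119 (1995) p. 473–502.

6. H. Brezis, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. Contributions to Nonlinear Functional Analysis, Academic Press (1971) p. 101–156.

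7. H. Brezis – W. Strauss, Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan 25 (1973) p. 565–590.

8. G.-Q. Chen – B. Perthame, Well-posedness for non-isotropic degenerate parabolic-hyperbolic equations. Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003) p. 645–668.

9. B. Cockburn – G. Gripenberg, Continuous dependence on the nonlinearities of solutions of degenerate parabolic equations. J. Differential Equations 151 (1999) p. 231–251.

10. T. Coulhon – D. Hauer, Regularisation effects of nonlinear semigroups. arXiv:1604.08737.

11. M. G. Crandall – M. Pierre, Regularizing effects for $u_t+A\varphi(u)=0$ in $L^1$. J. Funct. Anal. 45 (1982) p. 194–212.

12. M. G. Crandall – M. Pierre, Regularizing effects for $u_t=\Delta\varphi(u)$. Trans. Amer. Math. Soc. 274 (1982) p. 159–168.

13. L. C. Evans, Differentiability of a nonlinear semigroup in $L^1$. J. Math. Anal. Appl. 60 (1977) p. 703–715.

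14. B. Gess – J. Sauer – E. Tadmor, Optimal regularity in time and space for the porous medium equation. arXiv:1902.08632.

15. G. Glaeser, Racine carrée d'une fonction différentiable. Ann. Inst. Fourier 13 (1963) p. 203–210.

16. D. Hauer, Regularizing effect of homogeneous evolution equations with perturbation. arXiv:2004.00483.

17. D. Hauer – J. M. Mazón, Regularizing effect of homogeneous evolution equations: case homogeneous order zero. arXiv:1901.08691.

18. O. A. Ladyzhenskaya – V. A. Solonnikov – N. N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type. Amer. Math. Soc., Providence, 1968.

19. V. Maz'ya – T. Shaposhnikova, On pointwise interpolation inequalities for derivatives. Math. Bohem. 124 (1999) p. 131–148.
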